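\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{myh}{A.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\xd}{x^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Corrected Error Bound\\ for Stochastic Primal-Dual Unrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Tang, Mukherjee and Sch\"onlieb on the simplified learned stochastic primal-dual (LSPD) network. It asserts that each layer multiplies the expected error by at most $2(1-\mu_c/L_s)$ and adds at most $\ve+\delta$. As printed, the theorem is false: with four subsets, exact projections and no noise, it can predict linear convergence while the error stays constant. Under the same assumptions we prove the bound with the factor $2\sqrt{1-\mu_c/L_s}$, the additive error $2\ve+\delta$, and one extra term when the initial point lies off the image manifold. Explicit examples show that all three changes are necessary and that the constants are optimal. The proof expands one square, takes one mean and one variance, and cites no lemma. The same expansion gives the printed inequality exactly when the iterates stay on the manifold and every subset satisfies the restricted eigenvalue condition with constant $\mu_c$.
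\end{abstract}

\section{Introduction}

Deep unrolling turns an iterative solver into a trainable network \citep{gregor2010}, and it has been particularly successful in tomography \citep{adler2018}. Much of its cost comes from applying the forward operator and its adjoint in every layer. The LSPD network of \citet{tms2021} lowers this cost by giving each layer only one subset of the measurements.

The theoretical support for this design is their Theorem 3.1, an upper bound on the estimation error of a simplified network. Its argument passes from the image manifold to the descent cone through three projection facts taken from \citet{oymak2018}, and then applies an expected-smoothness inequality of \citet{gower2019}. In this work we show that none of these tools is needed. We also show that the statement has to be corrected. We therefore do not prove the theorem as printed, which is impossible, but its sharp replacement under unchanged hypotheses.

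\subsection{Contributions of this work}

\begin{itemize}
\item \textbf{A short, self-contained proof}

We prove the corrected bound for any closed image set, any $\ve$-approximate projection, any initial point and any noise, keeping the original cone-restricted noise level $\delta$. The only property of the projection that we use is that it returns a point at least as close to its input as the ground truth is.

\item \textbf{The printed bound: a counterexample, and cases where it holds}

We refute the printed bound with a set of five points in $\R^4$. We also recover it, with its exact constants, under additional conditions.

\item \textbf{Optimality of the corrected constants}

We show that the new contraction factor is the exact worst case at every depth, throughout the range in which the printed bound promises convergence. The coefficients of the remaining terms cannot be lowered either.
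\end{itemize}

\section{Algorithmic Framework}

\subsection{Background}

The task is to estimate $\xd\in\R^d$ from
\begin{equation}
b=A\xd+w,\qquad A\in\R^{n\times d},
\end{equation}
given that $\xd$ belongs to a possibly non-convex set $\M$. For full gradients and exact projections, \citet[Theorem 1.2]{oymak2018} bound the error of projected gradient descent in terms of cone-restricted quantities. \citet{golbabaee2018} allow inexact projections whose outputs remain in $\M$. More recent full-gradient analyses combine a restricted isometry on $\M-\M$ with a restricted Lipschitz property of the projection \citep{traonmilin2024,joundi2025,traonmilin2026}.

For stochastic gradients, a square root in the rate is familiar. \citet[Corollary 1]{nguyen2017} obtain a factor of the form $2\sqrt{1-\mu/L}$ for stochastic iterative hard thresholding on sparse models. In the noiseless convex setting, \citet[Theorems 4.7 and 4.8]{tang2020} have a square root for minibatches and none for the full batch. The minibatch rate without a square root is stated by \citet{tms2021}, and again for a sketched network in \citet[Corollary IV.1]{tms2022}.

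Two ideas in our proof are borrowed. Expanding the square in the nearest-point inequality is how \citet{foucart2012} analyzes iterative hard thresholding. Averaging the squared length of a random step is the standard computation for the randomized Kaczmarz method \citep{strohmer2009}. What we add is a variance argument for the part of the iterate that leaves $\M$, together with the counterexample and the matching lower bounds. We know of no earlier valid proof of the stochastic bound in this generality.

\subsection{The simplified stochastic unrolling network}

Let $n=mq$ and $[m]=\{1,\dots,m\}$. The matrices $S_1,\dots,S_m\in\R^{q\times n}$ select the blocks of a partition of the measurements, so that $\sum_iS_i^TS_i=I$. With primal subnetwork $\Pm$, the network of depth $K$ is:
\begin{align*}
&\textbf{Simplified LSPD}\ \text{(input $x_0\in\R^d$)}\\
&\text{For } k=0,\dots,K-1\\
&\left\lfloor
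\begin{array}{l}
\text{draw $i=i_k$ uniformly from $[m]$, independently of the past;}\\
z_k=x_k-\tau(S_iA)^T(S_iAx_k-S_ib);\\
x_{k+1}=\Pm(z_k).
\end{array}\right.
\end{align*}

\section{Theoretical Analysis of the Simplified Network}

In this section we state the assumptions and the bounds, and then give the counterexample. The two theorems are proved in the appendices. All norms are Euclidean.

\subsection{Generic assumptions}

The assumptions are those of \citet{tms2021}. We omit their constant $L_c$, which plays no role in the upper bound, and the trivial case $\M=\{\xd\}$.

\begin{myh}
\textbf{(Approximate projection)} For every $z\in\R^d$ we have $\Pm(z)=P_\M(z)+e(z)$ with $\|e(z)\|\le\ve$. Here $P_\M(z)$ is a point of $\M$ nearest to $z$, with ties broken arbitrarily.
\end{myh}

\begin{myh}
\textbf{(Interpolation)} The set $\M$ is closed and contains $\xd$.
\end{myh}

\begin{myh}
\textbf{(Restricted eigenvalue condition)} On the cone $\Cc=\{a(x-\xd):a\ge0,\ x\in\M\}$, the largest constant $\mu_c$ for which $\frac1n\|Av\|^2\ge\mu_c\|v\|^2$ holds is positive.
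\end{myh}

\subsection{Estimation error bounds}

Let $L_s$ be the least constant with $\frac1q\|S_iAv\|^2\le L_s\|v\|^2$ for all $v\in\R^d$ and $i\in[m]$. Throughout, we set
\begin{equation}
\tau=\frac1{qL_s},\qquad \rho=1-\frac{\mu_c}{L_s},\qquad
\delta=2\tau\sup_{v\in\Cc,\ \|v\|\le1,\ i\in[m]}v^TA^TS_i^TS_iw,\qquad
G_K(t)=\sum_{j=0}^{K-1}t^j .
\end{equation}
We regard $w$ as fixed. For random noise independent of the indices, condition on $w$ and then average. This replaces $\delta$ by its mean, which is the original definition. In this notation, Theorem 3.1 of \citet{tms2021} asserts that A.1--3 imply
\begin{equation}\label{printed}
\E\|x_K-\xd\|\le\alpha^K\|x_0-\xd\|+G_K(\alpha)(\ve+\delta),\qquad \alpha=2\rho. \tag{P}
\end{equation}

To describe cases where \eqref{printed} is true, let $\mu_b\in[0,\mu_c]$ be the largest constant with $\frac1q\|S_iAv\|^2\ge\mu_b\|v\|^2$ for all $v\in\Cc$ and $i\in[m]$, and put $\sigma=1-\mu_b/L_s\in[\rho,1]$. This is no new assumption, since $\mu_b=0$ is allowed.

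\begin{theorem}[Upper bound]\label{upper}
Assume A.1--3 and let $K\ge1$.
\begin{enumerate}
\item[(a)] Put $\beta=2\sqrt\rho$. Let $D_0=0$ if $x_0\in\M$, and $D_0=\|x_0-\xd\|$ otherwise. Then
\begin{equation}\label{main}
\E\|x_K-\xd\|\le\beta^K\|x_0-\xd\|+G_K(\beta)(2\ve+\delta)+\beta^{K-1}D_0 .
\end{equation}
\item[(b)] Suppose in addition that $x_k-\xd\in\Cc$ almost surely for all $k<K$. Put $\alpha_b=\kappa\sqrt{\rho\sigma}\le\beta$, where $\kappa=1$ if $\M$ is convex and $\kappa=2$ otherwise. Then
\begin{equation}\label{feasible}
\E\|x_K-\xd\|\le\alpha_b^K\|x_0-\xd\|+G_K(\alpha_b)(\ve+\delta).
\end{equation}
In particular, \eqref{printed} then holds if $\mu_b=\mu_c$ (as when $m=1$), or if $\M$ is convex and $m\le4$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) is met when $x_0\in\M$ and $\Pm$ takes values in $\M$, the latter being automatic for $\ve=0$. Under A.1--3 alone, every difference between \eqref{main} and \eqref{printed} is forced.

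\begin{theorem}[Lower bound]\label{lower}
Among instances satisfying A.1--3, with $m$, $q$ and $d$ unrestricted, the following hold.
\begin{enumerate}
\item[(a)] For every $\rho\in(\frac14,1)$, some instance with this $\rho$, with $\ve=0$, $w=0$ and $x_0\in\M$, has $\|x_k-\xd\|=1$ for all $k$ and all draws of the indices.
\item[(b)] Fix $\rho\in(0,\frac12]$ and $K\ge1$. Over instances with this $\rho$, with $\ve=0$, $w=0$ and $x_0\in\M\setminus\{\xd\}$,
\[
\sup\frac{\E\|x_K-\xd\|}{\|x_0-\xd\|}=\beta^K .
\]
\item[(c)] For any fixed $c<1$, inequality \eqref{main} becomes false if one of $2\ve$, $\delta$, $D_0$ is multiplied by $c$.
\end{enumerate}
\end{theorem}

Thus linear convergence up to the error floor is guaranteed for $\mu_c/L_s>3/4$, and can fail at every ratio below $3/4$. The bound \eqref{printed} would put this threshold at $1/2$.

\subsection{Case study: equiangular null spaces}\label{case}

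The following construction supplies almost all of our examples. Given orthogonal projections $\Pi_1,\dots,\Pi_m\ne I$ of $\R^d$, take $\xd=0$, $w=0$ and $q=d$, and form $A$ by stacking the blocks $S_iA=I-\Pi_i$. Then $L_s=1/q$ and $\tau=1$, so
\begin{equation}\label{model}
z_k=\Pi_{i_k}x_k,\qquad
\rho=\sup_{v\in\M\setminus\{0\}}\frac1m\sum_{i=1}^m\frac{\|\Pi_iv\|^2}{\|v\|^2}.
\end{equation}
Assumption A.3 says exactly that $\rho<1$. We find $P_\M(z)$ by minimizing $F_z(y)=\|y\|^2-2\ip yz$ over $y\in\M$.

Let $m\ge2$ and $s\in(\frac12,1)$. Choose unit vectors $u_1,\dots,u_m\in\R^m$ with all pairwise inner products equal to $s$. They exist because $(1-s)I+s\mathbf 1\mathbf 1^T$ is positive definite. Take
\[
\Pi_i=u_iu_i^T,\qquad \M=\{0,u_1,\dots,u_m\},\qquad \Pm=P_\M,\qquad x_0=u_1 .
\]
If $x_k=u_j$ and $i_k=i$, then $z_k=tu_i$ with $t\in\{s,1\}$. The function $F_{z_k}$ equals $0$ at the origin, $1-2t<0$ at $u_i$, and $1-2ts>1-2t$ at the other points of $\M$. Hence $x_{k+1}=u_i$, and
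\begin{equation}\label{stall}
\|x_k-\xd\|=1\ \text{ for all }k,\qquad \rho=\frac{1+(m-1)s^2}{m}.
\end{equation}
For $m=4$ and $s=5/9$ we get $\rho=13/27$. The bound \eqref{printed} then reads $1\le(26/27)^K$, which is false for every $K\ge1$.

Convexity alone does not restore \eqref{printed}. Take $\M=\R^m$, $\Pm=I$ and $x_0=\mathbf 1$, and let $\Pi_i$ project onto the $i$-th coordinate axis. Then $\|x_1\|=\|x_0\|/\sqrt m$ while $\alpha=2/m$, so \eqref{printed} fails for all $m\ge5$.

\medskip
\noindent\textbf{Remark.} The original argument breaks at two points. First, it bounds $\sqrt{1-2\mu_c\tau q+2L_s\mu_c\tau^2q^2}$ by $\rho$, although this root equals $1$ at the chosen step size. Keeping the sharper constant from an earlier line there gives $\sqrt\rho$, but not $\rho$. Second, it applies A.3 to $x_k-\xd$, which need not belong to $\Cc$ when $\ve>0$ or $x_0\notin\M$.

\begin{thebibliography}{99}

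\bibitem[Adler and \"Oktem(2018)]{adler2018}
J.~Adler and O.~\"Oktem. Learned primal-dual reconstruction. \emph{IEEE Transactions on Medical Imaging}, 2018.

\bibitem[Foucart(2012)]{foucart2012}
S.~Foucart. Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In \emph{Approximation Theory XIII: San Antonio 2010}. Springer, 2012.

\bibitem[Golbabaee and Davies(2018)]{golbabaee2018}
M.~Golbabaee and M.~E. Davies. Inexact gradient projection and fast data driven compressed sensing. \emph{IEEE Transactions on Information Theory}, 2018. arXiv:1706.00092.

\bibitem[Gower et~al.(2019)]{gower2019}
R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and P.~Richt\'arik. SGD: general analysis and improved rates. In \emph{ICML}, 2019.

\bibitem[Gregor and LeCun(2010)]{gregor2010}
K.~Gregor and Y.~LeCun. Learning fast approximations of sparse coding. In \emph{ICML}, 2010.

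\bibitem[Joundi et~al.(2025)]{joundi2025}
A.~Joundi, Y.~Traonmilin, and J.-F. Aujol. From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent. arXiv:2512.07397, 2025.

\bibitem[Nguyen et~al.(2017)]{nguyen2017}
N.~Nguyen, D.~Needell, and T.~Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. \emph{IEEE Transactions on Information Theory}, 2017. Numbering as in arXiv:1407.0088.

\bibitem[Oymak et~al.(2018)]{oymak2018}
S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Transactions on Information Theory}, 2018. Numbering as in arXiv:1507.04793.

\bibitem[Strohmer and Vershynin(2009)]{strohmer2009}
T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 2009.

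\bibitem[Tang et~al.(2020)]{tang2020}
J.~Tang, K.~Egiazarian, M.~Golbabaee, and M.~Davies. The practicality of stochastic optimization in imaging inverse problems. \emph{IEEE Transactions on Computational Imaging}, 2020. Numbering as in arXiv:1910.10100.

\bibitem[Tang et~al.(2021)]{tms2021}
J.~Tang, S.~Mukherjee, and C.-B. Sch\"onlieb. Stochastic primal-dual deep unrolling. arXiv:2110.10093, 2021.

\bibitem[Tang et~al.(2022)]{tms2022}
J.~Tang, S.~Mukherjee, and C.-B. Sch\"onlieb. Accelerating deep unrolling networks via dimensionality reduction. arXiv:2208.14784 (the version bearing this title), 2022.

\bibitem[Traonmilin and Aujol(2026)]{traonmilin2026}
Y.~Traonmilin and J.-F. Aujol. A note on the convergence of RED algorithms under minimal hypotheses and open questions. arXiv:2603.01957, 2026.

\bibitem[Traonmilin et~al.(2024)]{traonmilin2024}
Y.~Traonmilin, J.-F. Aujol, and A.~Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.

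\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{upper}}

Translate so that $\xd=0$. Then $b=w$ and $0\in\M\subseteq\Cc$. Write $\E_i$ for the average over $i\in[m]$, and put
\[
H_i=I-\tau(S_iA)^TS_iA,\qquad H=\E_iH_i=I-\frac{A^TA}{nL_s}.
\]
The choice of $\tau$ gives $0\preceq H_i\preceq I$, hence $H_i^2\preceq H_i$. By Jensen's inequality and A.3,
\begin{equation}\label{mean}
\|Hv\|\le\E_i\|H_iv\|\le\sqrt{v^THv}\le\sqrt\rho\,\|v\|\qquad(v\in\Cc).
\end{equation}
Since the mean minimizes the mean squared deviation, we also have
\begin{equation}\label{variance}
\E_i\|(H_i-H)u\|\le\sqrt{\E_i\|(H_i-\tfrac12I)u\|^2}\le\tfrac12\|u\|\qquad(u\in\R^d).
\end{equation}

\paragraph{Part (a).}
Write $x_k=p_k+e_k$ with $p_k\in\M$, as follows. For $k\ge1$ take $p_k=P_\M(z_{k-1})$, so that $\|e_k\|\le\ve$. Take $p_0=x_0$ if $x_0\in\M$ and $p_0=0$ otherwise, so that $\|e_0\|=D_0$.

Fix $k$ and abbreviate $i=i_k$ and $p=p_{k+1}$. Then $z_k=H_ix_k+\tau A^TS_i^TS_iw$, and $\|p-z_k\|^2\le\|z_k\|^2$ because $0\in\M$. Expanding the square and using $p\in\Cc$ gives
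\begin{equation}\label{square}
\|p\|^2\le2\ip p{z_k}\le2\ip p{H_ix_k}+\delta\|p\| .
\end{equation}
Now split
\[
\ip p{H_ix_k}=\ip p{H_ip_k}+\ip{Hp}{e_k}+\ip p{(H_i-H)e_k}.
\]
Apply Cauchy--Schwarz to each term, bound $\|Hp\|$ by \eqref{mean}, and cancel $\|p\|$:
\[
\|p_{k+1}\|\le2\|H_ip_k\|+\beta\|e_k\|+2\|(H_i-H)e_k\|+\delta .
\]
This also holds when $p=0$, since $\delta\ge0$. The index $i$ is independent of $(p_k,e_k)$, so by \eqref{mean} and \eqref{variance} the numbers $R_k=\E(\|p_k\|+\|e_k\|)$ satisfy
\[
R_{k+1}\le\beta R_k+\E\|e_k\|+\ve+\delta .
\]
Iterating from $R_0=\|x_0\|$ and using $\E\|x_K\|\le R_K$ proves \eqref{main}. \qed

\paragraph{Part (b).}
If $\M$ is convex, the optimality condition $\ip{z_k-p}{0-p}\le0$ gives $\|p\|^2\le\ip p{z_k}$. In either case \eqref{square} therefore holds with $\kappa$ in place of $2$. Cauchy--Schwarz for the positive semidefinite form $H_i$, and the definition of $\sigma$, give
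\[
\ip p{H_ix_k}\le\sqrt{p^TH_ip}\,\sqrt{x_k^TH_ix_k}\le\sqrt\sigma\,\|p\|\sqrt{x_k^TH_ix_k}.
\]
Cancel $\|p\|$ and average over $i$. Since $x_k\in\Cc$, we obtain
\[
\E_i\|x_{k+1}\|\le\kappa\sqrt\sigma\sqrt{x_k^THx_k}+\delta+\ve\le\alpha_b\|x_k\|+\ve+\delta,
\]
and iteration proves \eqref{feasible}. If $\mu_b=\mu_c$, then $\sigma=\rho$ and $\alpha_b\le\alpha$. In general $H_i\preceq mH$ gives $\sigma\le m\rho$, so $\alpha_b\le\alpha$ also holds when $\kappa=1$ and $m\le4$. \qed

\section{Proof of Theorem \ref{lower}}

All examples except the last use the construction \eqref{model}. None depends on how ties are broken.

\paragraph{Part (a).}
Choose $m$ so large that $s^2=(m\rho-1)/(m-1)$ exceeds $1/4$, and apply \eqref{stall}. \qed

\paragraph{Part (b).}
The supremum is at most $\beta^K$ by \eqref{main}. For the reverse inequality, take
\[
m>K/\rho,\qquad r=\frac{m\rho-K}{m-K}\in(0,\tfrac12),\qquad \lambda\in[\sqrt2,2).
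\]
Let $\omega_1,\dots,\omega_m$ be independent Bernoulli variables of mean $r$. Identify $\R^d$, $d=2^m$, isometrically with the real functions of $\omega$ under the $L^2$ inner product. Multiplication by $\omega_i$ is an orthogonal projection, which we take as $\Pi_i$. Define
\[
y_T=\lambda^{|T|}\prod_{j\in T}\omega_j,\qquad
\M=\{0\}\cup\{y_T:T\subseteq[m],\ |T|\le K\},\qquad \Pm=P_\M,\qquad x_0=y_\emptyset .
\]
Then $\ip{y_T}{y_V}=\lambda^{|T|+|V|}r^{|T\cup V|}$, and in particular $\|x_0\|=1$. The ratio $\|\Pi_iy_T\|^2/\|y_T\|^2$ is $1$ for $i\in T$ and $r$ otherwise. The supremum in \eqref{model} is therefore $(K+(m-K)r)/m$, which is the prescribed $\rho$.

Suppose that $x_k=y_U$ with $|U|<K$ and $i_k\notin U$. Put $V=U\cup\{i_k\}$, so that $z_k=y_V/\lambda$ and
\[
F_{z_k}(y_T)=\|y_T\|^2\Bigl(1-2(\lambda r)^{|V\setminus T|}\lambda^{-|T\setminus V|-1}\Bigr).
\]
For $T=V$ the bracket is $1-2/\lambda<0$. If $V\not\subseteq T$, it is at least $1-2r>0$, because $\lambda r<1<\lambda$. If $V\subsetneq T$, it is at least $1-2/\lambda^2\ge0$. As $F_{z_k}(0)=0$, we conclude that $x_{k+1}=y_V$.

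Thus $\|x_K\|=(\lambda\sqrt r)^K$ whenever the $K$ indices are distinct, and
\[
\E\|x_K\|\ge(\lambda\sqrt r)^K\prod_{j=0}^{K-1}\Bigl(1-\frac jm\Bigr).
\]
The right side tends to $\beta^K$ as $m\to\infty$ and $\lambda\uparrow2$. \qed

\paragraph{Part (c).}
Let $f_0,\dots,f_m$ be an orthonormal basis of $\R^{m+1}$, let $t\in(0,1)$, and take
\[
\Pi_i=\tfrac12(f_0+f_i)(f_0+f_i)^T,\qquad \M=\{0,tf_1,\dots,tf_m\}.
\]
By \eqref{model}, $\rho=1/(2m)$, so $\beta\to0$ as $m\to\infty$. At $z=\Pi_if_0=(f_0+f_i)/2$, the function $F_z$ equals $t^2-t<0$ at $tf_i$ and is nonnegative on the rest of $\M$. Hence $P_\M(\Pi_if_0)=tf_i$.

\emph{The term $2\ve$.} Let $\Pm(z)=f_0$ when $P_\M(z)=0$, and $\Pm(z)=(1+t)f_i$ when $P_\M(z)=tf_i$. This satisfies A.1 with $\ve=1$. From $x_0=0$ we get $x_1=f_0$ and $\|x_2\|=1+t$. The modified bound at $K=2$ would give $1+t\le2c(1+\beta)$, which fails for $t$ near $1$ and $m$ large.

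\emph{The term $D_0$.} Take instead $\Pm=P_\M$ and $x_0=f_0$. Then $\|x_1\|=t$. The modified bound at $K=1$ would give $t\le\beta+c$, which fails in the same limit.

\emph{The term $\delta$.} Take $d=n=m=1$, $A=1$, $\M=\{0,t\}$, $\Pm=P_\M$, $x_0=\xd=0$ and $w=\frac12$. Then $\delta=1$, $z_0=\frac12$ and $x_1=t$. The modified bound at $K=1$ would give $t\le c$, which fails for $t$ near $1$. \qed

\end{document}
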